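# A short existence proof for abstract generalized vector quasi-equilibrium problems in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Wang proved that the abstract generalized vector quasi-equilibrium problem in a finite dimensional Hadamard manifold has a solution under convexity, openness and irreflexivity assumptions and either of two coercivity conditions. We give a short proof of their theorem with the same hypotheses and conclusion. It uses only the Cartan-Hadamard theorem and one application of Brouwer's theorem on a cube. The weights attached to an open cover are normalized by their maximum instead of their sum, which removes the need to map a simplex into the manifold.

**MSC:** 90C33; 47H10; 54H25

**Keywords:** Hadamard manifold; quasi-equilibrium problem; Fan-Browder mapping; Brouwer fixed point theorem

## 1 Introduction

Given a real function $f$ of two variables, the equilibrium problem asks for a point $\hat x$ such that $f(\hat x,y)\ge 0$ for all feasible $y$. Minimization problems, variational inequalities and Nash equilibria can all be put in this form [1]. In the generalized vector quasi-equilibrium problem, $f$ is set-valued and the feasible set moves with $\hat x$; see Ansari and Flores-Bazán [2]. In Hadamard manifolds, existence results for equilibrium problems were obtained by Colao et al. [3], Yang and Pu [4], and Batista et al. [5]. Lu and Wang [6, Theorem 3.1] then solved the abstract generalized vector quasi-equilibrium problem (for short, AGVQEP) in the noncompact case, under the assumptions recalled in Theorem 3.1 below.

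The proof in [6] combines a partition of unity, Brouwer's theorem, and a continuous mapping from a simplex into the manifold that sends each face into the convex hull of the corresponding points. The last ingredient is the delicate one, and it is imported from the proof of the KKM lemma in [3]. Khatibzadeh and Mohebbi [7], Kumam and Chaipunya [8], and Zhou and Huang [9] also work with such mappings, built by repeated geodesic interpolation. The theory of Horvath [10] produces them by extension over faces; see Park [11] for the abstract KKM approach to Hadamard manifolds. Bento et al. [12] derive a KKM lemma from Helly's theorem instead, but only for closed convex sets, and the closed sets arising in AGVQEP need not be convex.

The purpose of this paper is to prove the theorem of Lu and Wang without constructing a simplex mapping. We move toward finitely many points in turn, covering a prescribed fraction of the distance at each step. The largest fraction is made equal to $1$, so one step lands exactly on its target and the starting point is forgotten. After that step, convexity is needed for only two points at a time.

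Several ingredients are known. Composing a mapping into a parameter space with a mapping back, and then applying Brouwer's theorem, is the scheme of Browder [13]. Repeated geodesic interpolation appears in [3, 7–9], and compositions of paths parametrized by a cube underlie the mc-spaces of Llinares [14]. Weights with maximum $1$ are familiar from the $\mathbb B$-convexity of Briec and Horvath [15]. The auxiliary mapping $G$ and the covering argument in Section 3 are those of [6]. Our contribution is to use such weights directly as geodesic parameters and to take the fixed point on the cube. We have not found this shortcut in earlier work.

Section 2 fixes the notation and proves one fixed point lemma. Section 3 proves the existence theorem and compares the two arguments. Section 4 concludes.

## 2 Preliminaries

Throughout, $E$ is a finite dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. We write $\mathcal F(E)$ for the family of nonempty finite subsets of $E$. For $H:E\rightrightarrows E$, we put $H^{-1}(y)=\{x\in E:y\in H(x)\}$.

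We quote two classical results.

**Lemma 2.1** (Cartan-Hadamard; see [16]) *For every $y\in E$, the mapping $\exp_y:T_yE\to E$ is a diffeomorphism.*

**Lemma 2.2** (Brouwer [17]) *Every continuous mapping of $[0,1]^n$ into itself has a fixed point.*

**Definition 2.1** A set $A\subseteq E$ is convex if $\exp_y(s\exp_y^{-1}z)\in A$ for all $y,z\in A$ and $s\in[0,1]$.

**Definition 2.2** A mapping $H:E\rightrightarrows E$ is a Fan-Browder mapping if every $H(x)$ is nonempty and convex and every $H^{-1}(y)$ is open.

For $y,z\in E$ and $s\in[0,1]$, let
$$h_y(z,s)=\exp_y\big((1-s)\exp_y^{-1}z\big).$$
This is the point reached after the fraction $s$ of the geodesic from $z$ to $y$. Lemma 2.1 and Definition 2.1 give at once:

- (P1) for each $y$, the mapping $h_y:E\times[0,1]\to E$ is continuous, $h_y(z,0)=z$, and $h_y(z,1)=y$;
- (P2) a convex set containing $y$ and $z$ contains $h_y(z,s)$ for all $s\in[0,1]$.

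The next statement is a form of the Fan-Browder theorem (compare [10, 13]). The simplification lies in its proof.

**Lemma 2.3** *Let $X\subseteq E$ be nonempty and convex, and let $G:X\rightrightarrows E$ have convex values. Suppose that $X=U_1\cup\dots\cup U_n$, where each $U_i$ is open in $X$, and that $y_1,\dots,y_n\in X$ satisfy $y_i\in G(x)$ for all $x\in U_i$. Then $\bar x\in G(\bar x)$ for some $\bar x\in X$.*

*Proof* If some $U_i$ equals $X$, take $\bar x=y_i$. Otherwise each function $\rho_i(x)=d(x,X\setminus U_i)$ is continuous on $X$ and positive exactly on $U_i$. Since the $U_i$ cover $X$, the formula
$$\tau(x)=\frac{(\rho_1(x),\dots,\rho_n(x))}{\max_j\rho_j(x)}$$
defines a continuous mapping $\tau:X\to[0,1]^n$. For $t\in[0,1]^n$, put
$$p_0(t)=y_1,\qquad p_i(t)=h_{y_i}\big(p_{i-1}(t),t_i\big)\quad(i=1,\dots,n).$$
By (P1) and (P2), each $p_i$ maps $[0,1]^n$ continuously into $X$. By Lemma 2.2, $\tau\circ p_n$ has a fixed point $t$. Let $\bar x=p_n(t)$, so that $t=\tau(\bar x)$. Then $t_k=1$ for some $k$, and
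$$t_i>0\ \Longrightarrow\ \bar x\in U_i\ \Longrightarrow\ y_i\in G(\bar x).$$
In particular, $p_k(t)=y_k\in G(\bar x)$. No later step leaves the convex set $G(\bar x)$: if $t_i=0$, the point does not move, and if $t_i>0$, it moves toward $y_i\in G(\bar x)$, so (P2) applies. Hence $\bar x=p_n(t)\in G(\bar x)$. $\square$

**Remark 2.1** Suppose that the weights $\beta_i$ have sum $1$, as in [6]. To give each $y_i$ its intended weight by successive interpolation, one uses the fractions $\beta_i/(\beta_1+\dots+\beta_i)$. These are undefined where the denominator vanishes, and in general have no continuous extension there. Continuity of the resulting simplex mapping therefore needs its own argument. In Lemma 2.3 the only denominator is positive everywhere, and $p_n$ is a composition of continuous mappings.

## 3 Abstract generalized vector quasi-equilibrium problem

Let $K\subseteq E$ and $W$ be nonempty sets, and let $H:E\rightrightarrows E$, $C:E\rightrightarrows W$ and $\psi:E\times E\rightrightarrows W$. AGVQEP asks for $\hat x\in K$ such that
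$$\hat x\in H(\hat x)\quad\text{and}\quad\psi(\hat x,y)\not\subseteq C(\hat x)\quad\text{for all }y\in H(\hat x).$$
We use the abbreviations
$$E^*=\{x\in E:x\notin H(x)\},\qquad P(y)=\{x\in H^{-1}(y):\psi(x,y)\subseteq C(x)\},$$
$$U(y)=\operatorname{int}\big((E^*\cap H^{-1}(y))\cup P(y)\big).$$
Apart from these abbreviations, the following is exactly [6, Theorem 3.1].

**Theorem 3.1** *Let $K\subseteq E$ be nonempty and compact, and let $W$ be a nonempty set. Let $\zeta,\psi:E\times E\rightrightarrows W$ and $C:E\rightrightarrows W$, and let $H:E\rightrightarrows E$ be a Fan-Browder mapping. Suppose that*

- (i) *$E^*$ is open;*
- (ii) *$\zeta(x,y)\subseteq C(x)$ implies $\psi(x,y)\subseteq C(x)$, for all $x,y\in E$;*
- (iii) *$\psi(x,x)\not\subseteq C(x)$ for all $x\in E$;*
- (iv) *$\{y\in E:\psi(x,y)\subseteq C(x)\}$ is convex for all $x\in E$;*
- (v) *$\bigcup_{y\in E}P(y)=\bigcup_{y\in E}\operatorname{int}P(y)$;*
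- (vi) *at least one of the following holds:*
  - (vi)₁ *every $N\in\mathcal F(E)$ lies in a compact convex set $E_N\subseteq E$ with $E_N\setminus K\subseteq\bigcup_{y\in E_N}U(y)$;*
  - (vi)₂ *$E\setminus K\subseteq U(y_0)$ for some $y_0\in E$.*

*Then AGVQEP has a solution in $K$.*

*Proof* Put
$$G(x)=\begin{cases}H(x),&x\in E^*,\\ \{y\in H(x):\psi(x,y)\subseteq C(x)\},&x\notin E^*.\end{cases}$$
The values of $G$ are convex by (iv) and Definition 2.2, and $y\in G(x)$ whenever $x\in U(y)$. Moreover, $G$ has no fixed point. Indeed, $x\in G(x)$ would give $x\in H(x)$, hence $x\notin E^*$ and $\psi(x,x)\subseteq C(x)$, contrary to (iii).

Suppose that $K$ contains no solution, and let $x\in K$. If $x\in E^*$, choose $y\in H(x)$. Then $x$ lies in the open set $E^*\cap H^{-1}(y)$, and thus in $U(y)$. If $x\notin E^*$, then $x\in H(x)$, and since $x$ is not a solution, it lies in some $P(y)$. By (v), $x\in\operatorname{int}P(y')\subseteq U(y')$ for some $y'$. So the open sets $U(y)$ cover $K$, and $K\subseteq\bigcup_{y\in N}U(y)$ for some $N\in\mathcal F(E)$.

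Under (vi)₁, let $X=E_N$. Since $N\subseteq X$, the sets $U(y)$ with $y\in X$ cover the compact set $X$, and finitely many of them suffice. Under (vi)₂, let $X=E$, which is covered by the sets $U(y)$ with $y\in N\cup\{y_0\}$. In both cases $X$ is nonempty, convex, and covered by $U(y_1),\dots,U(y_n)$ for some $y_1,\dots,y_n\in X$. Lemma 2.3, with $U_i=X\cap U(y_i)$, gives a fixed point of $G$. This is a contradiction. $\square$

**Remark 3.1** The proof is simpler than that of [6] in three respects.

- (a) It needs no simplex mapping, and hence no verification of continuity or of behavior on faces. The KKM arguments in [3, 7, 8] need these as well. Convex hulls do not appear at all.
- (b) Lemma 2.3 does not require $X$ to be compact, so one fixed point argument serves both coercivity conditions.
- (c) The class $\mathcal H_E$ of [6] and the second auxiliary mapping built from $\zeta$ are not needed. In particular, condition (ii) is never used.

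**Remark 3.2** The maximal element theorem [6, Lemma 2.5] follows in the same way. Its hypotheses imply that $G$ has convex values and no fixed point, and that every $x$ with $G(x)\ne\emptyset$ lies in some $\operatorname{int}G^{-1}(y)$. Its coercivity conditions are (vi)₁ and (vi)₂ with $U(y)=\operatorname{int}G^{-1}(y)$, except that the first uses the interior of $G^{-1}(y)\cap E_N$ relative to $E_N$. Lemma 2.3 only requires sets open in $X$. The covering argument above therefore shows that $G(\hat x)=\emptyset$ for some $\hat x\in K$.

**Remark 3.3** The proof uses nothing about $E$ beyond its metric, (P1) and (P2). Thus Theorem 3.1 also holds in every CAT(0) space, with geodesic convexity. There $h_y(z,s)$ is the point at distance $s\,d(z,y)$ from $z$ on the geodesic to $y$. Convexity of the metric [18, Proposition II.2.2] gives
$$d\big(h_y(z,s),h_y(z',s')\big)\le d(z,z')+|s-s'|\,d(z',y),$$
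which is the required continuity.

**Remark 3.4** Some result as strong as Brouwer's theorem is unavoidable, because Theorem 3.1 implies it. Let $f$ be a continuous self-mapping of the closed unit ball $K\subseteq\mathbb R^m$, and let $g=f\circ r$, where $r:\mathbb R^m\to K$ is the radial retraction. Take $E=\mathbb R^m$, $H\equiv E$, $W=\mathbb R$, $C\equiv(-\infty,0)$ and
$$\zeta(x,y)=\psi(x,y)=\{\,\|y-g(x)\|-\|x-g(x)\|\,\}.$$
Conditions (i)–(v) hold, and each $P(y)$ is open. Condition (vi)₁ holds with $E_N$ any closed ball containing $N\cup K$, since $x\in P(g(x))$ for $x\notin K$. Testing a solution $\hat x\in K$ with $y=g(\hat x)$ gives $\hat x=f(\hat x)$.

## 4 Conclusions

We have proved the existence theorem of Lu and Wang for AGVQEP under its original hypotheses. The proof reduces the problem to a finite open cover of a convex set and applies Brouwer's theorem to an explicit self-mapping of a cube. Normalizing the weights by their maximum replaces the construction of a simplex mapping, and the only geometric input is the continuity of motion along geodesics toward a given point.
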